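# Influence Matrices Are Not Wasserstein Matrices: a Sharp Coupling Exponent on Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale method derives concentration inequalities from couplings of conditional laws. We ask how good a coupling is guaranteed by one-site marginals alone. Suppose that a strictly positive measure on $n$ finite-valued sites has total influence at most $\eta$: under every conditioning, changing one site moves the marginals of the others by at most $\eta$ in summed total variation. Then the two conditional laws can be coupled with expected Hamming distance at most $2n^{\eta/(1+\eta)}$. Our main result is that this exponent is optimal for every real $\eta>0$, on alphabets of size $n^4$. The same measures have two sets of constant probability at Hamming distance of order $(n/\log n)^{\eta/(1+\eta)}$. For $\eta>1$, bounded total influence therefore does not imply McDiarmid's inequality with an alphabet-independent constant. On polynomially large alphabets, the inequality fails even for exchangeable measures in which every pairwise influence is $O(1/m)$ whenever $m$ sites are free. On binary alphabets, we show that arbitrarily small total influence is compatible with a coupling cost of order $\sqrt{\log n}$.

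## 1 Introduction

To apply the martingale method to dependent random variables, one must know how far the law of the unexposed variables moves when an exposed variable is changed. Since the work of Marton [14], this has usually been measured by a coupling. Kontorovich and Raginsky [12] showed that Wasserstein matrices give a common formulation of several such results, including those of [3, 13]. They also answered a question of Shlosman. The mixing matrix of [13] is defined by total variation distances between laws of tails $(X_j,\dots,X_n)$, with no reference to a coupling, yet it is realized by Goldstein's maximal coupling [9].

A smaller matrix is obtained by replacing the tail $(X_j,\dots,X_n)$ with the single variable $X_j$. This is the *influence matrix*, and it is a lower bound for the matrices that the martingale method can use. Influence matrices are the basic object in the theory of spectral independence [1, 8], where they are bounded under every conditioning on a set of sites. A standard way of bounding them is to exhibit a coupling with a bounded expected number of disagreements, a property called coupling independence [4]. The converse is Shlosman's question for single sites: *if the total influence is bounded under every conditioning, must there be a coupling of bounded cost? If not, must Lipschitz functions still satisfy McDiarmid's inequality?*

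Several results suggest a positive answer. For homogeneous measures on the cube that are negatively correlated under all external fields, pairwise information does produce couplings and Gaussian concentration (see [15] and the discussion in [7]). For pairwise Gibbs measures with bounded marginals and connected conditional supports, spectral independence implies approximate tensorization of entropy. This was proved by Chen, Liu and Vigoda [5] for bounded degree and by Guo and Pan [10] for arbitrary degree, although [10] also shows that tensorization can fail for many-body interactions. Without any Gibbs structure, Kaufman, Kyng and Soldà [11] derived Chernoff bounds for sums from bounded total influence; see [6] for related results on high-dimensional expanders. For Lipschitz functions on the cube, Eldan and Shamir [7] obtained variance $O(n^{2-c})$ from covariance bounds under all external fields.

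We show that both answers are negative for general finite alphabets, and we determine the exponent of the coupling cost. Among strictly positive measures on $n$ sites with total influence at most $\eta$, the largest possible cost lies, for large $n$, between
$$
c_\eta\left(\frac{n}{\log n}\right)^{\eta/(1+\eta)}\qquad\text{and}\qquad 2\,n^{\eta/(1+\eta)} .
$$
The upper bound comes from a coupling of a standard kind. The lower bound is the main result. It uses an alphabet of size $n^4$, and it also gives a Lipschitz function with fluctuations of the same order. These exceed $\sqrt n$ as soon as $\eta>1$. On binary alphabets we disprove coupling independence, but we do not settle whether McDiarmid's inequality holds there.

Section 2 fixes the notation. Section 3 builds couplings from influences, and Section 4 proves that the resulting exponent is optimal. Section 5 treats exchangeable measures and small alphabets. Section 6 lists open questions.

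## 2 Preliminaries and notation

### 2.1 Product spaces and pinnings

Let $\mathsf A$ be a finite alphabet, and let $X=(X_1,\dots,X_n)$ have law $\mu$ on $\mathsf A^n$. We write $\rho$ for the Hamming metric and $W$ for the corresponding $L^1$ Wasserstein distance. The norm $\|\cdot\|_{\rm TV}$ of a signed measure is half its $\ell^1$ norm. The local oscillation $\delta_i(f)$ is the largest change in $f$ caused by changing its $i$th argument. Thus $f$ is $1$-Lipschitz if and only if $\delta_i(f)\le1$ for all $i$.

A *pinning* $\tau$ is an assignment of values, of positive probability, to a subset of the sites. The other sites are *free* and form the set $U(\tau)$. We write $\mu^\tau$ for the conditional law of the free sites and $\mu^\tau_j$ for its $j$th marginal. The pinning $(\tau,i\leftarrow s)$ assigns, in addition, the value $s$ to the site $i$.

### 2.2 Influence and coupling cost

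For distinct $i,j\in U(\tau)$, the *influence matrix* has entries
$$
\Psi^\tau_{ij}=\max_{s,s'}\big\|\mu_j^{\tau,i\leftarrow s}-\mu_j^{\tau,i\leftarrow s'}\big\|_{\rm TV},
$$
and $\Psi^\tau_{ii}=0$. The *total influence* and the *coupling cost* of $\mu$ are
$$
\mathsf I(\mu)=\max_{\tau,i,s,s'}\sum_{j\in U(\tau)\setminus\{i\}}\big\|\mu_j^{\tau,i\leftarrow s}-\mu_j^{\tau,i\leftarrow s'}\big\|_{\rm TV},
\qquad
\mathsf C(\mu)=\max_{\tau,i,s,s'}W\big(\mu^{\tau,i\leftarrow s},\mu^{\tau,i\leftarrow s'}\big).
$$
Clearly $\mathsf I(\mu)\le\mathsf C(\mu)$. Also, $\mathsf I(\mu)$ is at most the largest row sum of the matrices $\Psi^\tau$.

### 2.3 The martingale inequality

We recall the coupling form of the Wasserstein matrix bound [12, Sect. 5.2]. Let $\Gamma$ be upper triangular with unit diagonal. Suppose that, for every $i$ and any two pinnings of $\{1,\dots,i\}$ that differ only at $i$, the conditional laws have a coupling that disagrees at each $j>i$ with probability at most $\Gamma_{ij}$. Then
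$$
\mathbb P\{|f(X)-\mathbb Ef(X)|\ge t\}\le 2\exp\left(-\frac{2t^2}{\|\Gamma\boldsymbol\delta(f)\|_2^2}\right).\tag{1}
$$
If the operator norm of $\Gamma$ is bounded, this is McDiarmid's inequality up to a constant. In particular, $1$-Lipschitz functions then have variance $O(n)$.

## 3 From influences to couplings

Maximizing over pinnings before summing over sites gives a very different conclusion from doing so afterwards. Both cases follow from the familiar device of exposing sites one at a time and counting disagreements, as in [2, 14]. Stopping before the last few sites plays the same role as stopping the localization process in [7].

**Theorem 3.1.** *Let $\mu$ be strictly positive on $\mathsf A^n$.*

*(a) Let $V_{ij}=\max_\tau\Psi^\tau_{ij}$. Then (1) holds with the matrix exponential $e^V$ in place of $\Gamma$.*

*(b) If $\mathsf I(\mu)\le\eta$, then $\mathsf C(\mu)\le 2n^{\eta/(1+\eta)}$.*

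*(c) If $\mathsf I(\mu)\le\eta$, then for every $1$-Lipschitz $f$ and every integer $1\le m\le n$,*
$$
\mathbb P\{|f(X)-\mathbb Ef(X)|\ge 3m\}\le2\exp\left(-\frac n{18}\Big(\frac mn\Big)^{2+2\eta}\right).
$$

*Proof.* Start two copies from the pinnings $(\tau,i\leftarrow s)$ and $(\tau,i\leftarrow s')$. Expose the remaining $r$ sites in a common, uniformly random order. At each step, use a maximal coupling of the two conditional marginals.

By strict positivity, we can pass from one current pinning to the other by changing one site at a time. Hence, if $D$ is the current set of disagreements (including $i$), the two marginals at a free site $j$ are at distance at most $\sum_{k\in D}V_{kj}$. The sum of these distances over $j$ is at most $|D|\,\mathsf I(\mu)$.

(a) Fix the order. By induction, the probability of a disagreement at $j$ is at most the sum of $V_{ik_1}V_{k_1k_2}\cdots V_{k_{\ell-1}k_\ell}$ over all sequences $k_1,\dots,k_\ell=j$ that increase in this order. A given sequence of distinct sites is increasing with probability $1/\ell!$. After averaging, the probability of a disagreement at $j$ is at most $(e^V)_{ij}$, and (1) applies.

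(b) A step taken with $k$ free sites multiplies $\mathbb E|D|$ by at most $1+\eta/k$. Therefore, when $m\ge1$ free sites remain,
$$
\mathbb E|D|\le\prod_{k=m+1}^r\Big(1+\frac\eta k\Big)\le\Big(\frac nm\Big)^\eta.\tag{2}
$$
The site $i$ does not count towards the cost, and the last $m$ sites add at most $m$. The cost is thus at most $(n/m)^\eta+m-1$, and this bound is trivially valid if $r<m\le n$. Take $m=\lceil n^{\eta/(1+\eta)}\rceil$.

(c) Take a uniformly random order, independent of $X$. Overwrite the last $m$ sites in this order with a fixed letter, and let $G$ be the value of $f$ at the result. Then $|G-f(X)|\le m$.

Expose the first $n-m$ sites and their values one at a time. The Doob martingale of $G$ is a function $u(\tau)$ of the current pinning. By (2),
$$
|u(\tau,i\leftarrow s)-u(\tau,i\leftarrow s')|\le(n/m)^\eta .
$$
Moreover, $\sum_s\mu^\tau_i(s)u(\tau,i\leftarrow s)$ differs from $u(\tau)$ by at most $2$, because uniform $m$-subsets of $U(\tau)$ and of $U(\tau)\setminus\{i\}$ can be coupled to differ by at most one exchange. The martingale differences are therefore bounded by $3(n/m)^\eta$. Apply the Azuma–Hoeffding inequality to the event $|G-\mathbb EG|\ge m$. ∎

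## 4 Optimality of the exponent

The proof of Theorem 3.1(b) allows each disagreement to create new ones at the full rate $\eta$ on every scale of $m$. We now show that such growth can occur, and that no other coupling avoids it.

**Theorem 4.1.** *For every $\eta>0$ there is $c>0$ such that, for all sufficiently large $n$, there is a strictly positive measure $\mu$ on $\mathsf A^n$, with $|\mathsf A|=n^4$, having the following properties.*

*(i) For every pinning $\tau$, every row sum of $\Psi^\tau$ is at most $\eta$. In particular, $\mathsf I(\mu)\le\eta$.*

*(ii) $\mathsf C(\mu)\ge c\,(n/\log n)^{\eta/(1+\eta)}$.*

*(iii) There are sets $A,B$ with $\mu(A),\mu(B)\ge c$ and $\rho(A,B)\ge c\,(n/\log n)^{\eta/(1+\eta)}$.*

The construction divides the sites into blocks. A hidden variable $Z$ governs the probability that a linear equation is planted in a block. As in additive secret sharing, an equation affects a one-site marginal only when all its other variables are pinned.

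We choose the equations so that, under *every* pinning, those with exactly one free variable outnumber those with none by a factor of at most about $\eta$. The former carry influence. The latter reveal information about $Z$, which reduces the effect of any further observation. The two effects balance as they do in a Pólya urn.

### 4.1 A family of sets

For $a>0$ and integers $m\ge0$, put $\kappa_m=\prod_{k=1}^m\frac{k}{k+a}$. Given sets $F_1,\dots,F_R\subseteq[p]=\{1,\dots,p\}$, possibly empty or repeated, and given $U\subseteq[p]$, define
$$
J(U)=\frac1R\#\{r:F_r\cap U=\varnothing\},\qquad J_j(U)=\frac1R\#\{r:F_r\cap U=\{j\}\}.
$$

**Lemma 4.2.** *Let $0<\varepsilon\le1/3$ and $R\ge 3(p+2)/(\varepsilon^2\kappa_p\min\{a,1\})$. Then there are sets $F_1,\dots,F_R$ such that $J([p])\le2\kappa_p$ and*
$$
\sum_{j\in U}J_j(U)\le a(1+3\varepsilon)J(U)\qquad\text{for all }U\subseteq[p].\tag{3}
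$$

*Proof.* Draw $t$ from the density $at^{a-1}$ on $[0,1]$. Form $F$ by including each element of $[p]$ independently with probability $t$. For $|U|=m\ge1$,
$$
\mathbb P\{F\cap U=\varnothing\}=\int_0^1at^{a-1}(1-t)^m\,dt=\kappa_m,
$$
$$
\mathbb P\{|F\cap U|=1\}=m(\kappa_{m-1}-\kappa_m)=a\kappa_m .
$$
Let $F_1,\dots,F_R$ be independent copies of $F$. By the multiplicative Chernoff bounds, each of the events
$$
J(U)<(1-\varepsilon)\kappa_{|U|},\qquad\sum_{j\in U}J_j(U)>(1+\varepsilon)a\kappa_{|U|},\qquad J([p])>2\kappa_p
$$
has probability at most $e^{-(p+2)}$. As $U$ ranges over nonempty sets, there are fewer than $2^{p+1}$ such events, so some choice avoids them all. Finally, $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$. ∎

### 4.2 The response of the hidden variable

For $h\ge-1$ and $0\le z<1$, put
$$
g_h(z)=\frac z{1+zh}.
$$
This is an increasing function of $z$. In the next lemma, the main term does not depend on the number of factors.

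**Lemma 4.3.** *Let $0<\varepsilon\le1/3$, $M\ge1/\varepsilon$ and $H>0$. Fix $h_2,\dots,h_M\in[-1,0]\cup[H,\infty)$. For $h\ge-1$, let $\mathbb E_h$ be the expectation when $Z$ has density*
$$
\pi_h(z)\propto(1+zh)\prod_{b=2}^M(1+zh_b),\qquad0\le z\le\varepsilon .
$$
*If $h\ge h'\ge-1$, then the numbers $\Delta_b=\mathbb E_h\,g_{h_b}(Z)-\mathbb E_{h'}\,g_{h_b}(Z)$ are nonnegative, and*
$$
\sum_{b:\,h_b\le0}|h_b|\,\Delta_b\le\frac1{1-\varepsilon}+\frac{6M^2}H.\tag{4}
$$

*Proof.* The ratio $\pi_h/\pi_{h'}$ is nondecreasing. Consequently $\pi_h$ stochastically dominates $\pi_{h'}$, which gives $\Delta_b\ge0$. It also follows that $\pi_h(\varepsilon)\ge\pi_{h'}(\varepsilon)$.

We have
$$
z\,\frac{d}{dz}\log\pi_h(z)=hg_h(z)+\sum_{b=2}^Mh_bg_{h_b}(z).
$$
By integration by parts, the expectation of the left side is $\varepsilon\pi_h(\varepsilon)-1$. Therefore
$$
\sum_{b:\,h_b\le0}|h_b|\,\mathbb E_hg_{h_b}=1-\varepsilon\pi_h(\varepsilon)+\mathbb E_h[hg_h]+\sum_{b:\,h_b\ge H}\mathbb E_h[h_bg_{h_b}].\tag{5}
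$$
Subtract the same identity for $h'$. The boundary terms make a nonpositive contribution. Since $hg_h(z)=1-1/(1+zh)$ always lies in $[-\varepsilon/(1-\varepsilon),1]$, the left side of (4) is at most
$$
\frac1{1-\varepsilon}+\sum_{b:\,h_b\ge H}\mathbb E_{h'}\frac1{1+Zh_b}.
$$

The $b$th summand equals $1/(1+h_b\tilde{\mathbb E}Z)$, where $\tilde{\mathbb E}$ refers to the density obtained from $\pi_{h'}$ by deleting the $b$th factor. The ratio of this density to $(1-z)^{M-1}$ is nondecreasing. It therefore stochastically dominates the density proportional to $(1-z)^{M-1}$ on $[0,1/M]$. On that interval $e^{-1}\le(1-z)^{M-1}\le1$, so $\tilde{\mathbb E}Z\ge1/(2eM)$. Each summand is thus at most $6M/H$. ∎

### 4.3 The measure and its influences

Let $a,p,\varepsilon,R$ and $F_1,\dots,F_R$ be as in Lemma 4.2. Take integers $M\ge1/\varepsilon$ and $q$ such that
$$
H:=\frac qR-1\ge\frac{14M^2}\varepsilon.\tag{6}
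$$
For $y\in\mathbb Z_q^p$, define
$$
h(y)=\frac qR\,\#\Big\{r:F_r\ne\varnothing,\ \sum_{j\in F_r}y_j=0\Big\}-1 .
$$
Write $x=(x^{(1)},\dots,x^{(M)})$, with blocks $x^{(b)}\in\mathbb Z_q^p$. Let $(Z,X)$ have joint density proportional to
$$
\prod_{b=1}^M\big(1+zh(x^{(b)})\big),\qquad 0\le z\le\varepsilon,\tag{7}
$$
and let $\mu$ be the law of $X$. Since $h\ge-1$, this measure is strictly positive.

**Proposition 4.4.** *Every row sum of every influence matrix of $\mu$ is at most $a(1+13\varepsilon)$.*

*Proof.* We first compute the marginals under an arbitrary pinning $\tau$. Let $U_b$ be the free set in block $b$. Let $N_b$ count the indices $r$ for which $F_r$ is nonempty, is fully pinned in block $b$, and has sum zero there.

A sum containing a uniform free variable vanishes with probability $1/q$. Hence the average of $h(x^{(b)})$ over uniform values of the free sites is
$$
h_b=\frac qRN_b-J(U_b).\tag{8}
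$$
Call the block *silent* if $N_b=0$, and *active* otherwise. A silent block has $h_b=-J(U_b)$, and an active block has $h_b\ge H$.

Given $\tau$, the density of $Z$ is proportional to $\prod_b(1+zh_b)$. Given also $Z$, the blocks are independent. Let $\upsilon$ be the uniform law on $\mathbb Z_q$. For $j\in U_b$, applying (8) before and after pinning $j$ gives
$$
\mu^\tau_j=\upsilon+\mathbb E\big[g_{h_b}(Z)\mid\tau\big]\,\zeta_j,
\qquad
\zeta_j=\frac1R\sum_{r:\,F_r\cap U_b=\{j\}}(\delta_{s_r}-\upsilon).\tag{9}
$$
Here $s_r$ is the value of $X_j$ that makes the $r$th sum vanish. The signed measure $\zeta_j$ depends only on the pinning inside block $b$. With $a'=a(1+3\varepsilon)$, inequality (3) gives
$$
\sum_{j\in U_b}\|\zeta_j\|_{\rm TV}\le a'J(U_b).\tag{10}
$$

Now fix $\tau$ and a free site $i$, which we may assume is in block 1. Apply (9) to the pinnings $(\tau,i\leftarrow s)$. Among the numbers $h_b$, only $h_1$ depends on $s$. Let $\Delta_b$ be as in Lemma 4.3, computed for the largest and smallest values of $h_1$. By the monotonicity in that lemma,
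$$
\Psi^\tau_{ij}=\Delta_b\|\zeta_j\|_{\rm TV}\qquad\text{for }j\in U_b,\ b\ge2 .
$$
The $i$th row sum has three parts.

1. In a silent block $b\ge2$ we have $J(U_b)=|h_b|$. By (4) and (10), these blocks together contribute at most $a'\big(1+\frac32\varepsilon+6M^2/H\big)$.
2. In an active block $b\ge2$ we have $0\le g_{h_b}\le1/H$. These blocks together contribute at most $a'M/H$.
3. Let $U_1$ be the free set in block 1 after $i$ is pinned. By (9), whatever the value of $s$, the marginal at $j\in U_1$ is within $\frac{\varepsilon}{1-\varepsilon}J_j(U_1)$ of $\upsilon$. By (3), block 1 contributes at most $3a'\varepsilon$.

By (6), the total is at most $a(1+3\varepsilon)(1+5\varepsilon)\le a(1+13\varepsilon)$. ∎

### 4.4 Proof of Theorem 4.1

Throughout this proof $n$ is large. The constants $c>0$, and those implicit in $\asymp$, depend only on $\eta$. Choose
$$
\varepsilon=\frac1{\log n},\qquad a=\frac\eta{1+13\varepsilon},\qquad p=\big\lceil(\varepsilon n)^{1/(1+a)}\big\rceil,\qquad M=\lfloor n/p\rfloor,\qquad q=n^4,
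$$
and let $R$ be the smallest integer allowed in Lemma 4.2. Since $\kappa_p\asymp p^{-a}$ and $\eta-a=O(1/\log n)$,
$$
R\asymp n\log n,\qquad M\varepsilon\kappa_p\asymp1,\qquad M\varepsilon\asymp\Big(\frac n{\log n}\Big)^{\eta/(1+\eta)}.\tag{11}
$$
In particular, $M\ge1/\varepsilon$ and (6) holds. Take the measure defined by (7), and append $n-Mp$ independent uniform sites. Proposition 4.4 gives (i).

Put $\kappa=J([p])$, so that $\kappa\le2\kappa_p\to0$. Without any pinning, $Z$ has density proportional to $(1-z\kappa)^M$. By (11), this density is at least $c/\varepsilon$ on $[0,\varepsilon]$. The same is true with $M-1$ in place of $M$.

Let $\omega\le R/q$ be the probability that a uniform element of $\mathbb Z_q^p$ is active. A fully specified silent block has $h=-1$. Thus, given $Z=z$, the blocks of $X$ are active independently with probability
$$
\lambda(z)=1-\frac{(1-\omega)(1-z)}{1-z\kappa}.
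$$
On $[0,\varepsilon]$ we have
$$
\lambda(z)\le\omega+z\le2\varepsilon,\qquad\lambda'(z)=\frac{(1-\omega)(1-\kappa)}{(1-z\kappa)^2}\ge\frac12.\tag{12}
$$

To prove (iii), let $f(x)$ be the number of active blocks of $x$. This function is $1$-Lipschitz. Given $Z$, it has mean $M\lambda(Z)$ and variance at most $2M\varepsilon$. Define
$$
A=\Big\{f\le M\lambda\big(\tfrac\varepsilon4\big)+\tfrac{M\varepsilon}{16}\Big\},\qquad
B=\Big\{f\ge M\lambda\big(\tfrac{3\varepsilon}4\big)-\tfrac{M\varepsilon}{16}\Big\}.
$$
The events $Z\le\varepsilon/4$ and $Z\ge3\varepsilon/4$ each have probability at least $c$. Since $M\varepsilon\to\infty$, Chebyshev's inequality gives $\mu(A),\mu(B)\ge c/2$. By (12), $\rho(A,B)\ge M\varepsilon/8$. Together with (11), this proves (iii).

To prove (ii), choose a silent $y\in\mathbb Z_q^p$ and a site $i$ belonging to some $F_r$. These exist because $\omega<1$ and $\kappa<1$. By changing $y_i$ we obtain an active $y'$.

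Use the notation of Lemma 4.3 with $h_2=\dots=h_M=-\kappa$. Conditioning on $X^{(1)}=y$ gives $Z$ the density $\pi_{-1}$. Conditioning on $X^{(1)}=y'$ gives it the density $\pi_h$ for some $h\ge H$. We have $\mathbb E_{-1}\lambda(Z)\le\mathbb E_0\lambda(Z)$, whereas (12) gives
$$
\mathbb E_h\lambda(Z)-\mathbb E_0\lambda(Z)=\frac{\operatorname{Cov}_0(Z,\lambda(Z))}{h^{-1}+\mathbb E_0Z}\ge\frac{\operatorname{Var}_0(Z)}{4\varepsilon}\ge c\varepsilon .
$$
The number of active blocks among $2,\dots,M$ is $1$-Lipschitz, and its two conditional means differ by at least $c(M-1)\varepsilon$. The Wasserstein distance between the two conditional laws is at least this large. Now (ii) follows from (11). ∎

**Remark 4.5.** Let $\eta>1$. By (iii), the $1$-Lipschitz function $\rho(\cdot,A)$ has variance at least $c(n/\log n)^{2\eta/(1+\eta)}$, which exceeds $n$ by a power of $n$. In particular, no ordering of the sites and no choice of couplings makes $\Gamma$ in (1) bounded. Yet, by (9), every conditional one-site marginal is within $O(1/\log n)$ of the uniform law.

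## 5 Exchangeable measures and small alphabets

### 5.1 Uniformly small influences

In Theorem 4.1 the influences need not be spread evenly over the sites. One might hope to recover concentration by requiring that they be. This does not help.

**Theorem 5.1.** *For every $\gamma\in(0,1)$ there are $K,c>0$ such that, for all sufficiently large $n$, there is an exchangeable measure $\nu$ on $\mathsf A^n$, with $|\mathsf A|=n^5$, whose influences satisfy*
$$
\Psi^\tau_{ij}\le\frac K{|U(\tau)|-1}\qquad\text{for every pinning $\tau$ and all distinct }i,j\in U(\tau),\tag{13}
$$
*and which gives mass at least $c$ to each of two sets at Hamming distance at least $n^\gamma$. The measure $\nu$ does not have full support.*

*Proof.* Choose $\eta$ with $\eta/(1+\eta)>\gamma$, and let $X\sim\mu$ be as in Theorem 4.1. Let $\sigma$ be an independent uniform permutation of $[n]$. Define $\nu$ as the law of $Y$, where $Y_k=(\sigma(k),X_{\sigma(k)})$.

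The vector $Y$ determines $X$. If two such vectors agree in $k$ positions, then the corresponding values of $X$ agree at $k$ or more sites. The preimages of the sets in Theorem 4.1(iii) therefore have the required measure and distance.

A pinning of $Y$ reveals a pinning $\tau$ of $X$ with the same number of free sites, say $m+1$. If one further coordinate of $Y$ is pinned to $(i,s)$, then each remaining coordinate has law
$$
\frac1m\sum_{j\in U(\tau)\setminus\{i\}}\delta_j\otimes\mu_j^{\tau,i\leftarrow s}.
$$
The distance between the laws corresponding to $(i,s)$ and $(i',s')$ is at most
$$
\frac1m\Big(1+\sum_{j\ne i,i'}\big\|\mu_j^{\tau,i\leftarrow s}-\mu_j^{\tau,i'\leftarrow s'}\big\|_{\rm TV}\Big).
$$
Compare both marginals with $\mu_j^\tau$. By convexity and Theorem 4.1(i), the sum is at most $2\eta$. So (13) holds with $K=1+2\eta$. ∎

**Remark 5.2.** By Hardy's inequality, the triangular matrix with entries $K/(n-i)$ for $j>i$ has operator norm at most $2K$. Thus the inequality of [13] becomes false if tails are replaced by single sites, even if the resulting matrix is required to be bounded for every ordering.

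### 5.2 Why the alphabets are large

The next proposition shows that Theorem 5.1 requires polynomially large alphabets when $\gamma>1/2$. It also shows that Theorem 4.1(ii) requires polynomially small marginal probabilities when $\eta>1$.

**Proposition 5.3.** *(a) If (13) holds and $|\mathsf A|=q$, then every $1$-Lipschitz $f$ satisfies $\mathbb E|f-\mathbb Ef|\le6K\sqrt{qn}+\sqrt n$.*

*(b) If $\mathsf I(\mu)\le\eta$ and $\mu^\tau_j(s)\ge\beta>0$ for all $\tau,j,s$, then $\mathsf C(\mu)\le2+4\eta\sqrt{n/\beta}$.*

*Proof.* (a) For fixed $j$, the conditional law of $X_j$ given $X_1,\dots,X_i$ is an $\mathbb R^q$-valued martingale indexed by $i<j$. Its $i$th increment has Euclidean norm at most $2K/(n-i)$. By orthogonality and the Cauchy–Schwarz inequality,
$$
\mathbb E\big\|\mu_j(\cdot\mid X_1,\dots,X_{j-1})-\mu_j\big\|_{\rm TV}\le K\sqrt{\frac{2q}{n-j+1}} .
$$
Successive maximal couplings now give $W(\mu,\mu_1\otimes\dots\otimes\mu_n)\le3K\sqrt{qn}$. Under the product measure $f$ has variance at most $n$, and the claim follows from the triangle inequality.

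(b) Fix two pinnings that differ at one site. Build a decision tree as follows. At each node, add the values observed so far to both pinnings, and query a free site at which the two conditional marginals are closest. With $k$ free sites, their total variation distance is at most $\eta/k$. Their relative entropy is bounded by their $\chi^2$ divergence, and hence by $2\eta^2/(\beta k^2)$.

Stop when $m\ge1$ sites remain. By the chain rule and Pinsker's inequality, the two laws of the transcript are within $\eta/\sqrt{\beta m}$ in total variation.

Let $f$ be a $1$-Lipschitz function of the free sites. Let $f_m$ be its value when the last $m$ sites queried are overwritten with a fixed letter. Then $f_m-f_{m+1}$ is bounded by $1$ and is determined by the transcript with $m$ sites remaining. By telescoping, the two means of $f$ differ by at most $2+\sum_{m=1}^n2\eta/\sqrt{\beta m}$. Kantorovich–Rubinstein duality completes the proof. ∎

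### 5.3 Binary alphabets

On the cube, even a bounded density does not allow total influence to control the coupling cost. The construction uses the classical $L^1$ estimate for lacunary series [16], which we reprove in the form needed.

**Theorem 5.4.** *For every $\eta>0$ there is $c>0$ such that, for all sufficiently large $n$, there is a measure $\mu$ on $\{0,1\}^n$ with*
$$
\tfrac12\le2^n\mu(x)\le\tfrac32\quad\text{for all }x,\qquad\mathsf I(\mu)\le\eta,\qquad\mathsf C(\mu)\ge c\sqrt{\log n}.
$$

*Proof.* Label the sites $0,1,\dots,N$, where $N=n-1$, and put $S=x_1+\dots+x_N$. Let $L=\lfloor\frac13\log_4N\rfloor$, $P=4^{L+1}$, and $\xi_l=2\pi4^l/P$ for $0\le l<L$. Define the $P$-periodic functions
$$
v(s)=\sum_{l=0}^{L-1}\cos(\xi_ls),\qquad w(s)=v(s-1)-v(s).
$$
Then $|w|\le\sum_l\xi_l<1$. For $0<\theta\le1/2$, set
$$
\mu(x)=2^{-n}\big(1+\theta(-1)^{x_0}w(S)\big).
$$

We first bound the influence. Under any pinning that leaves site $0$ free, its marginal is within $\theta/2$ of uniform, and all other free marginals are uniform.

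Suppose instead that site $0$ is pinned and $m$ sites are free. Fix a free site $j$, and average $w(S)$ over uniform values of the other $m-1$ free sites. The averages for $x_j=0$ and $x_j=1$ differ by at most
$$
\sum_l\xi_l^2\cos^{m-1}(\xi_l/2)\le\sum_l\xi_l^2e^{-(m-1)\xi_l^2/8}\le\frac Cm .
$$
Here $C$ is an absolute constant, because the $\xi_l$ form a geometric progression in $(0,1)$. Thus, under every pinning, the distances of the free marginals from uniform sum to $O(\theta)$. We can choose $\theta$, depending only on $\eta$, so that $\mathsf I(\mu)\le\eta$.

For the coupling cost, write $\langle\cdot\rangle$ for the average over $\mathbb Z_P$. We have $\langle v\rangle=0$ and $\langle v^2\rangle=L/2$. A signed sum of four of the numbers $4^l$ vanishes modulo $P$ only if its terms cancel in pairs. Hence $\langle v^4\rangle\le3L^2/4$, and Hölder's inequality gives
$$
\langle|v|\rangle\ge\frac{\langle v^2\rangle^{3/2}}{\langle v^4\rangle^{1/2}}\ge\sqrt{L/6}.
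$$
Define $\varphi$ on $\mathbb Z_P$ by $\varphi(0)=0$ and
$$
\varphi(s+1)-\varphi(s)=\tfrac12\big(\operatorname{sgn}v(s)-\langle\operatorname{sgn}v\rangle\big).
$$
Then $\varphi(S)$ is $1$-Lipschitz and $|\varphi|\le P$. Summation by parts gives $\langle\varphi w\rangle=\frac12\langle|v|\rangle$.

Under the uniform measure, every nontrivial Fourier coefficient of $S$ modulo $P$ has modulus at most $\cos^N(\pi/P)$. This is smaller than any power of $1/N$, since $P\le4N^{1/3}$. Using also $\langle w\rangle=0$, we obtain
$$
\mathbb E_\mu[\varphi(S)\mid X_0=0]-\mathbb E_\mu[\varphi(S)\mid X_0=1]=\theta\langle|v|\rangle+o(1)\ge c\sqrt{\log n}.
$$
This is a lower bound for $\mathsf C(\mu)$. ∎

## 6 Open questions

The coupling exponent is now known for strictly positive measures on unrestricted finite alphabets. The following questions remain.

- **The fluctuation exponent.** Consider strictly positive measures with total influence at most $\eta$. By Theorems 3.1(c) and 4.1(iii), the largest exponent for the fluctuations of a $1$-Lipschitz function lies between $\max\{\frac12,1-\frac1{1+\eta}\}$ and $1-\frac1{2+2\eta}$. Is the lower value correct? In particular, does $\eta<1$ imply McDiarmid's inequality with a constant depending only on $\eta$?

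- **Bounded marginals.** For fixed $\eta>0$ and $\beta\le1/4$, Proposition 5.3(b) and Theorem 5.4 place the largest coupling cost between the orders $\sqrt{\log n}$ and $\sqrt n$. We know neither its true order nor whether McDiarmid's inequality holds in this class.

- **External fields.** The proof of Proposition 4.4 relies on the gap between silent and active blocks. Reweighting $\mu$ by arbitrary one-site factors can close this gap. If the total influence is bounded under all such reweightings, must the coupling cost be $n^{o(1)}$?

## References

1. N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.
2. R. Bubley, M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*, 1997.
3. J.-R. Chazottes, P. Collet, C. Külske, F. Redig. Concentration inequalities for random fields via coupling. *Probab. Theory Related Fields* 137, 2007.
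4. X. Chen, X. Zhang. A near-linear time sampler for the Ising model with external field. *SODA*, 2023.
5. Z. Chen, K. Liu, E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *STOC*, 2021.
6. Y. Dikstein, M. Hopkins. Chernoff bounds and reverse hypercontractivity on HDX. arXiv:2404.10961.
7. R. Eldan, O. Shamir. Log concavity and concentration of Lipschitz functions on the Boolean hypercube. arXiv:2007.13108.
8. W. Feng, H. Guo, Y. Yin, C. Zhang. Rapid mixing from spectral independence beyond the Boolean domain. *SODA*, 2021.
9. S. Goldstein. Maximal coupling. *Z. Wahrsch. Verw. Gebiete* 46, 1979.
10. H. Guo, C. Pan. Degree-free block factorization of entropy from spectral independence. arXiv:2612.46366.
11. T. Kaufman, R. Kyng, F. Soldà. Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. *SODA*, 2022.
12. A. Kontorovich, M. Raginsky. Concentration of measure without independence: a unified approach via the martingale method. In *Convexity and Concentration*, Springer, 2017.
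13. L. Kontorovich, K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Ann. Probab.* 36, 2008.
14. K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24, 1996.
15. R. Pemantle, Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.* 23, 2014.
16. A. Zygmund. *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.
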